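# Variance components without a connected set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decompositions of wage variance into worker and firm components are computed on a set of firms connected by worker mobility, because the remaining firm effects are not identified given the realized network. We show that when workers are randomly sampled, the decomposition for the entire economy can be estimated whether or not that network is connected. With $N$ workers, $J$ firms, and a population mobility process of mixing time $\tau$, the minimax root mean squared error for the variance of firm effects, the variance of worker effects, and their covariance is of exact order
$$\min\Big\{1,\ \frac{\tau J}{N\log J}+\sqrt{\frac{\tau}{N}}\Big\}.$$
Firm sizes, sorting, and the form of heteroscedasticity are unrestricted. Uniformly consistent estimation is thus possible if and only if $N/\tau$ grows faster than $J/\log J$. This allows almost all employment to be at firms that no sampled worker joins or leaves. The optimal estimator makes one pass through the data and does not use $\tau$. We obtain faster rates when no firm is very small. We also show that the whole distribution of firm effects is consistently estimable when $N/\tau$ is at least a fixed positive multiple of $J$, however small.

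---

Two-way fixed effects models in the tradition of Abowd, Kramarz and Margolis (1999) are the standard tool for asking how much wage inequality is due to workers, to firms, and to sorting between them. Firm effects are learned from workers who change employers, and most firms have few such movers. Plug-in variance decompositions are therefore biased (Andrews et al., 2008; Jochmans and Weidner, 2019). Kline, Saggio and Sølvsten (2020, henceforth KSS) removed this bias under unrestricted heteroscedasticity. Later work treats inference with clustered data (Kolesár et al., 2026) and higher moments (Kline, 2025).

These methods condition on the realized mobility network, and so describe a selected part of the economy. Firm effects can be compared only within a connected set (Abowd, Creecy and Kramarz, 2002; Bonhomme, Manresa and Lamadon, 2026). Leave-out estimation further requires that the set stay connected when any mover is removed. In the Veneto data of KSS, this second restriction alone discards 43% of the connected firms and 29% of their person-year observations. KSS raise the concern that what remains may be unrepresentative, and they leave an unconditional analysis to future work.

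This paper takes the decomposition for the whole economy as its target. Workers are drawn independently from an unknown distribution, so the network is random. Its law may depend arbitrarily on the worker and firm effects, which means that selection into the connected set is not ignorable. We restrict mobility only through the time $\tau$ that the *population* mobility process takes to forget a worker's initial employer.

Our main result is the exact minimax rate for this problem. It shows that consistent estimation does not require a connected set. In a well mixed economy, the number of movers need only grow faster than $J/\log J$, and no estimator is uniformly consistent with fewer. By contrast, the variance of firm effects on the connected set can converge to the wrong limit at any fixed number of movers per firm.

The estimator processes movers one at a time, each time adjusting two firm effects to fit one wage change. The expected error of this procedure decays along the eigenvectors of the unknown population Laplacian. Its covariance matrix stays bounded for every network distribution. A signed combination of the iterates can therefore imitate the bias of a sample $\log J$ times larger, while the variance grows by only a small power of $J$. The resulting estimates are too noisy to be useful for any single firm, but the noise averages out in a cross product of two independent copies.

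Two further results follow from the same construction. If every firm's employment share is at least a constant times $1/J$, the minimax error is exponentially small in $\sqrt{N\log J/(\tau J)}$ throughout the sparse regime. If $N/\tau$ is at least proportional to $J$, all moments of the firm effects are estimable, and hence so is their distribution.

The logarithmic gain has a precedent in the estimation of unseen species, support size and entropy (Good and Toulmin, 1956; Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016, 2019). We take polynomial extrapolation from that literature, and our lower bound adapts the moment matching priors of Wu and Yang. Those problems separate across categories, each with one unknown rate. Here only noisy differences between firms are observed, and the unknown rates form a matrix that need not be consistently estimable.

## 1 Economy-Wide Variance Components

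Consider the model
$$y_{gt}=\alpha_g+\psi_{j_{gt}}+\varepsilon_{gt}\qquad(g=1,\dots,N,\ t=1,2),$$
where $j_{gt}\in\{1,\dots,J\}$ is the employer of worker $g$ in period $t$. We observe $(j_{g1},j_{g2},y_{g1},y_{g2})$. An *economy* is a non-random vector $\psi$ together with a law for $(j_{g1},j_{g2},\alpha_g,\varepsilon_{g1},\varepsilon_{g2})$. We drop $g$ when referring to a generic worker.

**Assumption 1.** *(i) Workers are independent and identically distributed. (ii) $\mathbb E[\varepsilon_t\mid j_1,j_2,\alpha]=0$ and $\mathbb E[\varepsilon_1\varepsilon_2]=0$. (iii) $\|\psi\|_\infty\le1$, $\mathbb E[\alpha^4\mid j_1,j_2]\le1$, and $\mathbb E[\varepsilon_t^4\mid j_1,j_2]\le1$.*

The common bound of one in (iii) is a choice of units. Serial uncorrelatedness is used only for the variance of worker effects.

To simplify notation, we swap each worker's two periods according to an independent fair coin. This preserves Assumption 1 and makes the law symmetric in the periods. Then $\pi_j=\mathbb P(j_1=j)$ is the person-year employment share of firm $j$. Firms with $\pi_j=0$ are deleted, so $J\ge2$ need only be a known upper bound on the number of firms. Our object of interest $\theta$ is any one of
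$$\sigma^2_\psi=\mathbb V[\psi_{j_1}],\qquad \sigma_{\alpha,\psi}=\operatorname{Cov}(\alpha,\psi_{j_1}),\qquad \sigma_\alpha^2=\mathbb V[\alpha].$$

Let $x=e_{j_2}-e_{j_1}$, where $e_j$ is the $j$-th unit vector, so that $\Delta y=x'\psi+\Delta\varepsilon$. Define
$$\Pi=\operatorname{diag}(\pi),\qquad A=\Pi-\pi\pi',\qquad P_{jj'}=\mathbb P(j_2=j'\mid j_1=j),$$
and the population Laplacian
$$L=\mathbb E[xx']=2\Pi(I-P).$$
Thus $\sigma_\psi^2=\psi'A\psi$. None of these matrices is known. Some restriction on $P$ is needed, since nothing can be learned about a firm that workers join or leave with probability zero.

**Assumption 2.** *$\operatorname{Corr}(v_{j_1},v_{j_2})\le1-1/\tau$ for every non-constant vector $v$. Equivalently, $A\preceq\tau L/2$.*

In words, no attribute of a worker's employer is too persistent. We also use a stronger condition, stated in terms of $\operatorname{osc}(v)=\max_jv_j-\min_jv_j$.

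**Assumption 2′.** *$\operatorname{osc}(e^{-\tau(I-P)}v)\le e^{-1}\operatorname{osc}(v)$ for every vector $v$.*

This bounds by $\tau$ the total variation mixing time of the continuous time chain with transitions $P$. Applying it to the eigenvectors of $P$ shows that it implies Assumption 2. Both conditions weaken as $\tau$ grows, and we take $\tau\ge4$ throughout. Write
$$m=\frac N\tau,\qquad \delta=\frac{J}{m\log J}.$$
One can think of $m$ as the effective number of movers. Unless stated otherwise, $c$ and $C$ are positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

### 1.1 Estimator

A worker updates a vector $v$ of candidate firm effects by
$$v\ \mapsto\ v+\tfrac12x_g(\Delta y_g-x_g'v).\tag{1}$$
Split the workers into five folds of size $n=\lfloor N/5\rfloor$. Fix a polynomial $h(z)=\sum_{s=0}^nh_sz^s$ with $h(1)=1$, and let $M=\sum_s|h_s|\ge1$.

1. **Extrapolation.** Starting from $v_0=0$, apply (1) along the first fold to obtain $v_1,\dots,v_n$. Set $w_0=\sum_sh_sv_s$.
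2. **Averaging.** Starting from $w_0$, apply (1) along the second fold to obtain $w_1,\dots,w_n$. Set $\hat\psi=n^{-1}\sum_{s=0}^{n-1}w_s$.
3. **Cross product.** Call this vector $\hat\psi^{(1)}$, and construct $\hat\psi^{(2)}$ in the same way from the third and fourth folds. Let $\hat\theta$ be the unbiased sample covariance of $X(\hat\psi^{(1)})$ and $Y(\hat\psi^{(2)})$ in the fifth fold, truncated to $[-1,1]$.

The variables $X$ and $Y$ are chosen so that $\theta=\operatorname{Cov}(X(\psi),Y(\psi))$:

| $\theta$ | $X(v)$ | $Y(v)$ |
|---|---|---|
| $\sigma_\psi^2$ | $v_{j_1}$ | $v_{j_1}$ |
| $\sigma_{\alpha,\psi}$ | $v_{j_1}$ | $y_1-v_{j_1}$ |
| $\sigma_\alpha^2$ | $y_1-v_{j_1}$ | $y_2-v_{j_2}$ |

Our default polynomial is built from the Chebyshev polynomial $T_K$:
$$h(z)=F_K\big(z^{\lfloor n/K\rfloor}\big),\qquad F_K(u)=\frac{1-T_K(2u-1)}{2K^2(1-u)},\qquad K=1+\Big\lfloor\frac{\log J}{15}\Big\rfloor.\tag{2}$$
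If $n<2K$, we set $\hat\theta=0$.

*Remark 1.* Each update changes two coordinates, and both weighted sums of iterates can be accumulated one increment at a time. Computation takes $O(N+J)$ arithmetic operations. It involves no linear systems, leverages, or pruning.

### 1.2 Relation to Existing Approaches

KSS show that, conditional on the design, unbiased estimation of all quadratic forms requires every leverage to be below one. Our results are consistent with this because they average over the design. A firm receives the estimate zero in samples where it has no movers. The extrapolation compensates by overweighting it in samples where it has some, although the probability of that event is unknown.

Bonhomme, Lamadon and Manresa (2019) avoid connectivity at the firm level by assuming finitely many firm types, which are recovered as firms grow large. Correlated random effects methods (Bonhomme et al., 2023) model how the effects depend on the network. We use neither restriction.

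The update (1) is the randomized Kaczmarz method (Strohmer and Vershynin, 2009). Without noise, its error follows the averaging process studied by Boyd et al. (2006) and Aldous and Lanoue (2012). Combining iterates through Chebyshev polynomials is classical (Golub and Varga, 1961), and our second step is the averaging of Polyak and Juditsky (1992).

The closest regression result is that of Kong and Valiant (2018). They use polynomial approximation to estimate explained variance with fewer observations than regressors and an unknown design covariance. Their analysis assumes that the regressors are linear transformations of independent variables with bounded kurtosis, which excludes network designs.

### 1.3 Finite Sample Properties

Let $r=\psi-\hat\psi$ and define
$$B=I-\tfrac12L,\qquad G=\frac1n\sum_{s=0}^{n-1}B^s,\qquad H=G\,h(B).$$
The first lemma places no restriction on mobility.

**Lemma 1.** *If Assumption 1 holds, then*

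1. *$\mathbb E[r]=H\psi$ and $\|H\psi\|_\infty\le M$,*
2. *$\mathbb V[r]\preceq4M^2I$ and $L^{1/2}\mathbb V[r]L^{1/2}\preceq24M^2n^{-1}I$,*
3. *$\mathbb V[\phi'Lr]\le C\big(\phi'L\phi/n+M^2J\|\phi\|_\infty^2/n^2\big)$ for every non-random $\phi$.*

By the second part, $\hat\psi$ is as stable as least squares with design matrix $nL$, up to a factor of order $M^2$. This holds even when the realized design matrix has rank $o(J)$. By the third part, the factor $M^2$ enters the variance of smooth aggregates only at second order.

The next lemma reduces the choice of $h$ to a problem in polynomial approximation. Write $\operatorname{RMSE}(\hat\theta)=\mathbb E[(\hat\theta-\theta)^2]^{1/2}$.

**Lemma 2.** *Suppose that $n\ge2$, that $|h|\le1$ on $[0,1]$, and that $d\ge\tau J\|LH\|+M^2\sqrt J/m$. If Assumptions 1 and 2 hold, then*
$$\operatorname{RMSE}(\hat\theta)\le C\big(d\log(e+1/d)+m^{-1/2}\big).$$
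*Under Assumption 2′ the logarithm can be omitted.*

### 1.4 Consistency

The polynomial (2) has $\|LH\|\le4/(nK)$ and $M\le J^{1/8}$, which gives the following bound.

**Theorem 1.** *Let $\hat\theta$ use the polynomial (2), and suppose Assumption 1 holds.*

1. *Under Assumption 2′, $\operatorname{RMSE}(\hat\theta)\le C\min\{1,\ \delta+m^{-1/2}\}$.*
2. *Under Assumption 2, $\operatorname{RMSE}(\hat\theta)\le C\min\{1,\ \delta\log(e+1/\delta)+m^{-1/2}\}$.*

*Remark 2.* One may prefer to define $\theta$ as the sample variance or covariance of the true effects over all $N$ workers, connected or not. This changes the target by $O(N^{-1/2})$ in root mean square, so Theorem 1 continues to apply.

## 2 Examples

**Example 1 (Job ladders with reallocation).** Suppose $P_{jj'}\ge p\,q_{j'}$ for some $p>0$ and some probability vector $q$. The chain then regenerates at rate $p$, and Assumption 2′ holds with $\tau=\max\{4,1/p\}$. This covers any steady state in which, with probability $2p$, a worker draws a new employer from a common offer distribution. All other mobility may be directed by worker and firm effects in any manner. Consistency requires only that $Np\log J/J\to\infty$.

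**Example 2 (Stochastic block model).** Firms have equal shares and belong to two blocks of equal size. With probability $p$ a worker redraws her employer. The draw is uniform over the other block with probability $p_b\le1/2$, and uniform over her own block otherwise. Example 1 gives $\tau=\max\{4,1/(2pp_b)\}$.

KSS verify their conditions in this model when the number of movers grows faster than $J\log J$. For fixed $p_b$, Theorem 1 requires a factor $\log^2J$ fewer. If $Np=J/\sqrt{\log J}$, then $\hat\theta$ is consistent although the employment share of firms with any mover tends to zero. When $p_b$ vanishes quickly and movers are plentiful, the conditions of KSS are weaker than ours.

**Example 3 (Selection into the connected set).** One large firm has effect zero, and $J-1$ small firms have effect one. With fixed probability $p\in(0,1)$, a worker moves between the large firm and a uniformly chosen small firm. Otherwise she stays put, and is equally likely to be at the large firm or at a uniformly chosen small one. Then $\sigma^2_\psi=1/4$ and $\tau=O(1/p)$.

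Let $Np/J\to\lambda<\infty$. The leave-one-out connected set retains all stayers at the large firm, but only a fraction $1-(1+\lambda)e^{-\lambda}$ of stayers at small firms. The variance of firm effects on that set therefore has a limit below $1/4$, and the limit is zero if $\lambda=0$. The same is true of the largest connected set. In contrast, $\hat\theta$ converges to $1/4$ whenever $N\log J/J\to\infty$.

## 3 The Minimax Rate

Let $\mathcal R$ be the smallest worst case RMSE of any estimator of $\theta$ over economies satisfying Assumptions 1 and 2′. Estimators may be randomized and may depend on $\tau$.

**Theorem 2.** *For each of the three variance components and all $N\ge1$, $J\ge2$ and $\tau\ge4$,*
$$c\min\Big\{1,\frac{\tau J}{N\log J}+\sqrt{\frac\tau N}\Big\}\ \le\ \mathcal R\ \le\ C\min\Big\{1,\frac{\tau J}{N\log J}+\sqrt{\frac\tau N}\Big\}.$$
*Under either Assumption 2 or Assumption 2′, a uniformly consistent estimator exists along a sequence of $(N,J,\tau)$ if and only if $m\log J/J\to\infty$.*

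The economies that generate the term $\tau J/(N\log J)$ have no wage errors at all. This term is the cost of selection, as it reflects uncertainty about how the effects of unconnected firms differ from those of connected ones. Under Assumption 2′, the parametric rate $m^{-1/2}$ is attainable as $m\to\infty$ exactly when $J/\log J=O(\sqrt m)$.

## 4 Economies Without Very Small Firms

The worst case in Theorem 2 involves many firms that expect only about $1/\log J$ movers. A lower bound on employment shares leads to much faster rates. Let $\mathcal R_\kappa$ be the minimax RMSE over economies that satisfy Assumptions 1 and 2 and have $\min_j\pi_j\ge\kappa/J$.

**Theorem 3.** *Fix $\kappa\in(0,1/72]$. If $J/\log J\le m\le J\log J$, then*
$$c\exp\Big(-C\sqrt{\frac{m\log J}{J}}\Big)\ \le\ \mathcal R_\kappa\ \le\ C\exp\Big(-c\sqrt{\frac{m\log J}{J}}\Big),$$
*where the constants depend only on $\kappa$. The same bounds hold under Assumption 2′.*

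The upper bound also covers larger $\kappa$, since the class then shrinks. It is attained by $\hat\theta$ with a polynomial that depends on $\tau$ and $\kappa$. In Example 3 with $\lambda>0$, the error vanishes faster than any power of $1/\log J$.

## 5 The Distribution of Firm Effects

Products of more than two independent copies of $\hat\psi$ estimate higher moments. A new difficulty arises, because extrapolation could concentrate a small mean squared bias on a few firms, where it would dominate higher powers. The proof of the next result uses complex interpolation to choose weights for which this does not happen.

Let $\bar\psi=\pi'\psi$, let $F_\psi$ be the distribution of $\psi_{j_1}-\bar\psi$, and let $W_1$ denote the Wasserstein distance.

**Theorem 4.** *Fix $c_0>0$, and let $J\to\infty$ with $m\ge c_0J$. There are estimators such that, uniformly over economies satisfying Assumptions 1 and 2,*

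1. *for each integer $p\ge1$, $\mathbb E[(\psi_{j_1}-\bar\psi)^p]$ and $\operatorname{Cov}(\alpha,(\psi_{j_1}-\bar\psi)^p)$ are estimated with vanishing mean squared error,*
2. *$\mathbb E[W_1(\hat F_\psi,F_\psi)]\to0$.*

No error distribution is assumed to be known or common across workers. Moreover, $c_0$ may be so small that most firms have no movers.

## 6 Conclusion

Under random sampling, the economy-wide variance decomposition can be estimated uniformly consistently exactly when the effective number of movers grows faster than $J/\log J$. A linear time estimator attains the minimax rate without restricting the sample to a connected set.

These results concern rates. We have not optimized the constants, the default $K$ grows very slowly, and we offer neither a limit distribution nor evidence on performance at realistic sample sizes. Independent sampling excludes groups of workers who move together, and severe bottlenecks make $\tau$ large. Under Assumption 2 alone, our upper and lower bounds differ by the factor $\log(e+1/\delta)$. We also do not know whether Theorem 4 extends down to the threshold $J/\log J$.

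## Appendix A Proofs

The proofs follow the order and headings of the main text.

### A.1 Finite Sample Properties

**Proof of Lemma 1.** The proof first bounds the moments of a single iterate and then treats the average.

***Stability.*** Index the workers in a fold by $s$, and let $Q_s=I-x_sx_s'/2$. This matrix averages two coordinates, or is the identity for a stayer. It is both an orthogonal projection and a stochastic matrix. Hence $B=\mathbb E[Q_s]$ is stochastic and $0\preceq B\preceq I$. Under (1), the difference $r_s$ between $\psi$ and the current iterate obeys
$$r_s=Q_sr_{s-1}-\tfrac12x_s\Delta\varepsilon_s,\tag{3}$$
where $\mathbb E[\Delta\varepsilon_s\mid x_s]=0$ and $\mathbb E[\Delta\varepsilon_s^2\mid x_s]\le4$.

Suppose $r_0$ is independent of the fold, $\|\mathbb E r_0\|_\infty\le a$, and $\mathbb V[r_0]\preceq\gamma I$ with $\gamma\ge2a^2+2$. We claim that for all $s$,
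$$\mathbb Er_s=B^s\,\mathbb Er_0,\qquad\|\mathbb Er_s\|_\infty\le a,\qquad\mathbb V[r_s]\preceq\gamma I.\tag{4}$$
The first two statements are immediate. For the third, let $\mu=\mathbb Er_{s-1}$ and write
$$r_s-\mathbb Er_s=Q_s(r_{s-1}-\mu)+(Q_s-B)\mu-\tfrac12x_s\Delta\varepsilon_s.$$
The three terms are uncorrelated. By induction, their covariance matrices are bounded respectively by
$$\gamma\,\mathbb E[Q_s^2]=\gamma(I-L/2),\qquad \tfrac14\mathbb E[xx'(x'\mu)^2]\preceq a^2L,\qquad L.$$
The sum is at most $\gamma I$, which proves (4).

In the first fold, $r_0=\psi$ and (4) applies with $a=1$ and $\gamma=4$. Since $h(1)=1$, the vector $\psi-w_0=\sum_sh_sr_s$ has mean $h(B)\psi$, whose entries are at most $M$ in absolute value. By Minkowski's inequality its covariance matrix is at most $4M^2I$.

From now on $r_s=\psi-w_s$ refers to the second fold, where (4) applies with $a=M$ and $\gamma=4M^2$. Averaging over $s$ gives the first claim of the lemma and the bound $\mathbb V[r]\preceq4M^2I$.

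***Averaging.*** Write $r_s=Br_{s-1}+\xi_s$. The $\xi_s$ are martingale differences with
$$\mathbb V[\xi_s]\preceq\tfrac14\mathbb E\big[x_sx_s'\{(x_s'r_{s-1})^2+4\}\big]\preceq4M^2L,\tag{5}$$
because $\mathbb E[(x_s'r_{s-1})^2\mid x_s]\le4M^2+8M^2$. Now
$$r=Gr_0+\sum_{s=1}^{n-1}G_s\xi_s,\qquad G_s=\frac1n\sum_{i=0}^{n-1-s}B^i.$$
Since $L=2(I-B)$, the matrices $LG$ and $LG_s$ lie between $0$ and $2I/n$. Also $0\preceq G\preceq I$. Therefore
$$L^{1/2}\mathbb V[r]L^{1/2}\preceq4M^2LG^2+4M^2\sum_s(LG_s)^2\preceq\frac{24M^2}nI.$$

***Smooth aggregates.*** Summing $r_s-r_{s-1}=-Lr_{s-1}/2+\xi_s$ over $s$ gives
$$Lr=\frac2n\Big(r_0-r_n+\sum_{s=1}^n\xi_s\Big).$$
The variances of $\phi'r_0$ and $\phi'r_n$ are at most $4M^2J\|\phi\|^2_\infty$.

To treat the martingale, split $r_s=\dot r_s+\ddot r_s$ with $\dot r_s=Q_s\cdots Q_1r_0$. The part $\ddot r_s$ solves (3) starting from zero. Applying (4) with $a=0$ and $\gamma=2$ yields $\mathbb E[(x_s'\ddot r_{s-1})^2\mid x_s]\le4$. For the other part, $\|\dot r_{s-1}\|^2-\|\dot r_s\|^2=(x_s'\dot r_{s-1})^2/2$, so
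$$\sum_s\mathbb E[(x_s'\dot r_{s-1})^2]\le2\,\mathbb E\|r_0\|^2\le10M^2J.$$
The first inequality in (5), together with $(\phi'x_s)^2\le4\|\phi\|_\infty^2$, now gives
$$\sum_s\mathbb V[\phi'\xi_s]\le20M^2J\|\phi\|_\infty^2+3n\,\phi'L\phi.$$
This proves the third claim. ∎

**Proof of Lemma 2.** Since $|\theta|\le1$, truncation cannot increase the error, and we ignore it. Note that $n\ge N/10$ and $\|H\|\le1$. Let $\mu=H\psi$. Assumption 2 and Lemma 1 imply
$$\mu'A\mu\le\tfrac\tau2J\|LH\|\le d,\qquad\|A^{1/2}\mathbb V[r]A^{1/2}\|\le\frac{12\tau M^2}n.\tag{6}$$
Hence $S=A^{1/2}\mathbb E[rr']A^{1/2}$ has Frobenius norm and trace satisfying
$$\|S\|_F\le Cd,\qquad\operatorname{trace}(S)\le d+CM^2J/m.\tag{7}$$

***Linear terms.*** Fix $f$ with $\|f\|_\infty\le1$. We show that $f'Ar$ obeys the asserted bound in root mean square. For $u\ge0$ let $f(u)=e^{-u(I-P)}f-(\pi'f)\mathbf 1$. Then
$$\pi'f(u)=0,\qquad\|f(u)\|_\infty\le2,\qquad f(u)'Af(u)\le e^{-2u/\tau}.$$
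For a horizon $T$, set $\phi=\frac12\int_0^Tf(u)\,du$. Integration gives $L\phi=Af-Af(T)$. By the Cauchy–Schwarz inequality in $L^2(\pi)$, it follows that $\phi'L\phi\le\tau$. We thus have
$$f'Ar=\phi'Lr+f(T)'Ar.$$
The first term has mean at most $J\|\phi\|_\infty\|LH\|\le d\|\phi\|_\infty/\tau$ in absolute value. By Lemma 1, its standard deviation is at most $C(m^{-1/2}+d\|\phi\|_\infty/\tau)$. The second term has second moment at most $e^{-2T/\tau}\|S\|\le Cde^{-2T/\tau}$.

Under Assumption 2, take $T=\tau\log(e+1/d)$. Then $\|\phi\|_\infty\le T$ and the last bound is at most $Cd^2$. Under Assumption 2′, $\|f(u)\|_\infty\le2e^{-\lfloor u/\tau\rfloor}$. We may then take $T=\infty$, so that $\|\phi\|_\infty\le2\tau$ and the second term vanishes.

***Conditional mean.*** Let $r^{(1)}$ and $r^{(2)}$ be the errors of the two independent copies. Write $X_0=X(\psi)$ and $Y_0=Y(\psi)$, and let $t$ be the period that appears in $Y$. Given the first four folds, the mean of $\hat\theta-\theta$ is
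$$\pm\operatorname{Cov}(Y_0,r^{(1)}_{j_1})\pm\operatorname{Cov}(X_0,r^{(2)}_{j_t})\pm\operatorname{Cov}(r^{(1)}_{j_1},r^{(2)}_{j_t}),$$
where covariances are taken over a new worker. The first term equals $f'Ar^{(1)}$ with $f_j=\mathbb E[Y_0\mid j_1=j]\in[-1,1]$, and the second has the same form. Both are covered by the previous step.

By the Cauchy–Schwarz inequality, the third term equals $r^{(1)\prime}A^{1/2}DA^{1/2}r^{(2)}$ for a non-random $D$ with $\|D\|\le1$. Its second moment is
$$\operatorname{trace}(SDSD')\le\|S\|_F^2\le Cd^2.$$

***Conditional variance.*** A sample covariance is invariant to shifts, so we may replace each $r^{(l)}$ by $r^{(l)}-(\pi'r^{(l)})\mathbf 1$. Let $\eta_j=\mathbb E[(r_j-\pi'r)^2]$. Lemma 1 gives $\eta_j\le12M^2$, and $\sum_j\pi_j\eta_j=\operatorname{trace}(S)$.

Since $\hat\theta$ is a second order U-statistic, its conditional variance is at most $C/n$ times the conditional value of $\mathbb E[X^2Y^2]+\mathbb E[X^2]\mathbb E[Y^2]$. The two copies are independent of each other and of the new worker. Unconditionally, therefore,
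$$\mathbb E[X^2Y^2]\le4\,\mathbb E\big[(X_0^2+\eta_{j_1})(Y_0^2+\eta_{j_t})\big]\le C\{1+M^2\operatorname{trace}(S)\},$$
and the product term obeys the same bound. By (7), the expected conditional variance is at most
$$C\big(1/m+dM^2/m+M^4J/m^2\big)\le C(1/m+d^2).\qquad∎$$

### A.2 Consistency

**Proof of Theorem 1.** The error never exceeds two. If $n<2K$, then $N<10K$ and $\delta\ge c$, so there is nothing to prove. Suppose $n\ge2K$.

For $2u-1=\cos\vartheta$, the polynomial $F_K$ is the normalized Fejér kernel:
$$F_K(u)=\frac{\sin^2(K\vartheta/2)}{K^2\sin^2(\vartheta/2)}=\frac1K+\frac2{K^2}\sum_{l=1}^{K-1}(K-l)\,T_l(2u-1).$$
Thus $F_K(1)=1$, and on $[0,1]$ we have $0\le F_K\le1$ and $(1-u)F_K(u)\le K^{-2}$.

The coefficients of $T_l(2u-1)$ alternate in sign, so their absolute values sum to $T_l(3)\le6^l$. As $F_K$ is a convex combination of these polynomials, $M\le6^{K-1}\le J^{1/8}$.

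Let $b=\lfloor n/K\rfloor$, so that $n\le2Kb$. For $z\in[0,1]$ and $u=z^b$,
$$(1-z^n)h(z)\le(1-u^{2K})F_K(u)\le2K(1-u)F_K(u)\le2/K.\tag{8}$$
Since $LH=\frac2n(I-B^n)h(B)$, we obtain $\|LH\|\le4/(nK)$. Also $M^2\sqrt J/m\le J^{3/4}/m\le C\delta$. Lemma 2 therefore applies with $d=C\delta$. ∎

### A.3 The Minimax Rate

The lower bounds rest on two lemmas, each of which holds for all three variance components.

**Lemma A.1.** *Every estimator has RMSE at least $c\min\{1,m^{-1/2}\}$ in some economy that satisfies Assumptions 1 and 2′ and has two firms of equal share.*

**Proof.** Let $\psi=(0,a)'$, and let workers switch firms with probability $1/(2\tau)$. Then Assumption 2′ holds. Stayers at firm $j$ have $\alpha=-\psi_j$ and no errors. Movers have $\alpha=0$ and independent $\mathcal N(0,1/2)$ errors. With $q=\frac12(1-\frac1{2\tau})$, the three components are $a^2/4$, $-a^2q/2$ and $a^2q(1-q)$.

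Compare $a=1/2$ with $a=1/2+\min\{1,m^{-1/2}\}/2$. The targets differ by at least $c\min\{1,m^{-1/2}\}$. Only the wages of movers depend on $a$, and the Kullback–Leibler divergence between the two samples is at most $1/8$. Le Cam's two point bound completes the proof. ∎

**Lemma A.2.** *There is an absolute constant $J_0$ with the following property. Let $J\ge J_0$, $k=\lceil2\log J\rceil$, $1\le a\le(\log J)/24$, and*
$$\lambda_0=\min\{m/J,\ a^2/(15k)\}.$$
*Every estimator has RMSE at least $ce^{-3a}\lambda_0J/m$ in some economy that satisfies Assumptions 1 and 2′ and has all shares at least $\lambda_0/(72m)$.*

**Proof.** We construct a family of economies and two priors on it. The priors separate the targets but produce nearly the same data.

***Economies.*** Let $\zeta=a/k$, $\lambda_1=\lambda_0/\zeta^2\le k/15$, and $\omega=\tau\lambda_0/8$. Firm $J$ is a hub with $\psi_J=0$. Each firm $j<J$ has parameters $(\lambda_j,\psi_j)\in[\lambda_0,\lambda_1]\times\{0,1\}$. All errors are zero. Worker types have probabilities proportional to the following weights:

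- stayers at the hub have weight $8N$ and $\alpha=0$;
- stayers at firm $j<J$ have weight $\omega$ and $\alpha=-\psi_j$;
- movers between $j$ and the hub have weight $\lambda_j$, split equally between the two directions, and $\alpha=0$.

Let $\Lambda=\sum_j\lambda_j$, and suppose for now that $\Lambda\le3J\lambda_0$. Since $J\lambda_0\le m$, the total weight $Z$ lies in $[8N,9N]$. Each share is therefore at least $\omega/Z\ge\lambda_0/(72m)$.

The chain jumps from $j$ to the hub at rate $\lambda_j/(2\omega+\lambda_j)\ge2/\tau$. It leaves the hub at rate at most $\Lambda/(16N)\le1/(4\tau)$. From any start, it is at the hub at time $\tau$ with probability at least $(1-e^{-2})e^{-1/4}>1-e^{-1}$. Hence Assumption 2′ holds, and Assumption 1 is immediate.

Put $q_1=\omega\sum_j\psi_j/Z$ and $q_2=\sum_j\lambda_j\psi_j/(2Z)$. Both lie in $[0,1/16]$, and
$$\sigma_\psi^2=(q_1+q_2)(1-q_1-q_2),\quad\sigma_{\alpha,\psi}=-q_1(1-q_1-q_2),\quad\sigma^2_\alpha=q_1(1-q_1).$$
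On $[0,1/16]^2$ each of these functions is Lipschitz, and its derivative in $q_1$ is at least $1/2$ in absolute value.

***Priors.*** The error of best uniform approximation to $1/\lambda$ on $[\lambda_0,\lambda_1]$ by polynomials of degree less than $k$ is
$$\frac{(1+\zeta)^2}{2\lambda_0}\Big(\frac{1-\zeta}{1+\zeta}\Big)^k;$$
see Timan (1963, Section 2.11.1) or Wu and Yang (2019). By the Hahn–Banach theorem, this equals $\int\lambda^{-1}d\nu$ for a signed measure $\nu$ of total variation one that annihilates those polynomials.

Define $d\rho=(\lambda_0/\lambda)\,d\nu$, with Jordan decomposition $\rho_+-\rho_-$. Then $|\rho|$ has mass at most one, $\int\lambda\,d|\rho|=\lambda_0$, and
$$\int\lambda^l\,d\rho=0\quad(1\le l\le k),\qquad D:=\int d\rho\ge\tfrac12e^{-3a}\ge\tfrac12J^{-1/8}.\tag{9}$$

Under both priors the pairs $(\lambda_j,\psi_j)$ are independent and identically distributed. The first prior assigns the measure $\rho_+$ to $\psi_j=1$, the measure $\rho_-$ to $\psi_j=0$, and the remaining mass to $(\lambda_0,0)$. The second exchanges $\rho_+$ and $\rho_-$. The priors give $\lambda_j$ the same law, with mean at most $2\lambda_0$. They give $\lambda_j\psi_j$ the same mean, and their means of $\psi_j$ differ by $D$.

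***Separation.*** The sums $\sum_j\psi_j$, $\sum_j\lambda_j/\lambda_0$ and $\sum_j\lambda_j\psi_j/\lambda_0$ have independent terms in $[0,k^2]$. Let $\mathcal E$ be the event that all three are within $J^{3/4}$ of their means. By Chebyshev's inequality, $\mathbb P(\mathcal E^c)\le3k^4/\sqrt J$ under each prior.

On $\mathcal E$ we have $\Lambda\le3J\lambda_0$, as required above. Moreover, $(q_1,q_2)$ is within $C\lambda_0J^{3/4}/m$ of the value obtained by replacing the three sums with their means. Across the two priors, these values agree in $q_2$ and differ in $q_1$ by at least $cD\lambda_0J/m$. By (9), for large $J_0$ the two sets of values of $\theta$ on $\mathcal E$ lie in intervals separated by a gap
$$\Delta\ge ce^{-3a}\lambda_0J/m.$$

***Indistinguishability.*** Draw the number of workers of each type as independent Poisson variables with means equal to the weights. Stayers have wage zero, and their counts do not depend on the parameters. For firm $j$ we therefore learn only its number of movers and, if that number is positive, $\psi_j$.

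The total variation distance between the two laws of this observation is
$$\sum_{i\ge1}\Big|\int e^{-\lambda}\frac{\lambda^i}{i!}\,d\rho\Big|\le\sum_{l>k}\frac{(2\lambda_1)^l}{l!}\le\sum_{l>k}e^{-l}\le J^{-2}.$$
Here we expanded $e^{-\lambda}$, used (9), and then used $l!\ge(l/e)^l$ and $2e^2\lambda_1\le k$. Firms are independent, so the distance between the laws of the full data is at most $1/J$.

The Poisson total has mean at least $8N$, so it falls below $N$ with probability at most $1/6$. Otherwise, $N$ of the workers chosen in random order form an independent sample from the economy. Apply to them an estimator whose worst case RMSE over the stated class is $R$, and test between the priors by comparing it with the midpoint of the gap. The two error probabilities sum to at least $1-1/J$. They also sum to at most
$$2\Big(\frac{3k^4}{\sqrt J}+\frac16+\frac{4R^2}{\Delta^2}\Big).$$
For large $J_0$ this forces $R\ge c\Delta$. ∎

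**Proof of Theorem 2.** The upper bound is Theorem 1. For $J\ge J_0$, Lemma A.2 with $a=1$ gives $\mathcal R\ge c\min\{1,\delta\}$. For $J<J_0$, we have $\min\{1,\delta\}\le C\min\{1,m^{-1/2}\}$. In both cases Lemma A.1 completes the lower bound.

The lower bound also applies to the larger class defined by Assumption 2. Conversely, $\delta\to0$ implies $m\to\infty$, so both bounds of Theorem 1 then vanish. Since $|\theta|\le1$, truncation turns uniform consistency in probability into uniform consistency in mean square. The last claim follows. ∎

### A.4 Economies Without Very Small Firms

**Proof of Theorem 3.** The range of $m$ corresponds to $1\le\delta^{-1/2}\le\log J$. For bounded $J$ the upper bound is trivial and the lower bound follows from Lemma A.1. We therefore take $J$ large.

***Upper bound.*** Keep $K$ as in (2). Let $b=\lfloor n/(2K)\rfloor\ge n/(4K)$ and $u_0=\exp\{-b\kappa/(\tau J)\}$, and use
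$$h(z)=F_K(z^b)\,U(z^b),\qquad U(u)=\frac{T_K(2u/u_0-1)}{T_K(2/u_0-1)}.$$
This polynomial has degree at most $n$, equals one at $z=1$, and is bounded by one on $[0,1]$.

If $u_1,\dots,u_K\in(0,1)$ are the roots of $T_K(2u-1)$, the absolute coefficients of $U$ sum to
$$\prod_l\frac{1+u_0u_l}{1-u_0u_l}\le\prod_l\frac{1+u_l}{1-u_l}=T_K(3).$$
Thus $M\le6^{2K}$ and $M^2\sqrt J\le CJ^{0.98}$.

For $v$ orthogonal to $\mathbf 1$, we have $v'Lv/2\ge v'Av/\tau\ge\kappa\|v\|^2/(\tau J)$. Every eigenvalue $z$ of $B$ on this subspace therefore has $z^b\le u_0$. The inequality $\cosh s\le e^{s^2/2}$ gives
$$T_K(2/u_0-1)=\cosh\big(2K\operatorname{arccosh}u_0^{-1/2}\big)\ge\tfrac12\exp\big(2K\sqrt{\log(1/u_0)}\big).$$
Since $K^2\log(1/u_0)\ge c/\delta$, we get $|U|\le2e^{-c/\sqrt\delta}$ on $[0,u_0]$.

Arguing as in (8) and using $L\mathbf 1=0$ yields $\tau J\|LH\|\le C\delta e^{-c/\sqrt\delta}$. The terms $J^{0.98}/m$ and $m^{-1/2}$ are at most $CJ^{-0.01}\le Ce^{-0.01/\sqrt\delta}$. Lemma 2 now gives the upper bound.

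***Lower bound.*** Let $a=7/\sqrt\delta$. If $a\le(\log J)/24$, apply Lemma A.2. Since $k\le3\log J$, we have $a^2/(15k)\ge m/J$ and hence $\lambda_0=m/J$. All shares are then at least $1/(72J)$, and the RMSE is at least $ce^{-21/\sqrt\delta}$.

If $a>(\log J)/24$, Lemma A.1 gives the lower bound $cm^{-1/2}\ge c/J\ge ce^{-168/\sqrt\delta}$. ∎

### A.5 The Distribution of Firm Effects

Write $\|v\|_{p,\pi}=(\sum_j\pi_j|v_j|^p)^{1/p}$. The following lemma controls the bias in this norm.

**Lemma A.3.** *Fix $p\ge2$, $\epsilon>0$ and $C_0>0$. There are $n_0$ and $M_0$ such that, for each $n\ge n_0$, some polynomial $h$ of degree at most $n$ has $h(1)=1$, $M\le M_0$, and*
$$\|(I-\mathbf 1\pi')H\psi\|_{p,\pi}\le\epsilon$$
*in every economy satisfying Assumptions 1 and 2 with $\tau J\le C_0n$.*

**Proof.** We extend the expected error to complex sample sizes and then extrapolate it to a large real one. Constants in this proof depend only on $(p,\epsilon,C_0)$.

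***Two bounds.*** For $\operatorname{Re}z>0$, define the analytic vector function
$$\Phi(z)=(I-\mathbf 1\pi')B^{nz}G\psi,$$
where powers of a zero eigenvalue are zero.

For $s\in(0,1)$, we have $B^s=\sum_i\binom si(-L/2)^i$ and $\sum_i|\binom si|=2$. The absolute row sums of $L/2$ equal $L_{jj}\le1$, so those of $B^s$ are at most two. Since $G$ and the integer powers of $B$ are stochastic,
$$\|\Phi(z)\|_\infty\le4\qquad\text{for real }z>0.\tag{10}$$
For complex $z$, Assumption 2 gives
$$\|\Phi(z)\|_{2,\pi}^2\le\tau J\max_{u\in[0,1]}(1-u)u^{2n\operatorname{Re}z}\le\frac{C_0}{2\operatorname{Re}z}.\tag{11}$$
By (10) and (11), we can fix $T>1$ such that $\|\Phi(T)\|_{p,\pi}\le\epsilon/2$.

***Interpolation.*** Let $\mathcal D_R$ be the image of the annulus $1\le|w|\le R$ under
$$w\mapsto\frac{T+1/2}2+\frac{T-1/2}4\Big(w+\frac1w\Big).$$
This is a filled ellipse, and the unit circle maps onto $[1/2,T]$. Fix $R>1$ such that $\mathcal D_R$ lies in the open right half plane. Let $\beta_j=\max\{4,\max_{\mathcal D_R}|\Phi_j|\}$. Cauchy's formula on a slightly larger ellipse, combined with (11), shows that $\sum_j\pi_j\beta_j^2\le C_1$.

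Set $\mathcal D=\mathcal D_{R^{2/p}}$. Hadamard's three circles theorem and (10) give $\max_{\mathcal D}|\Phi_j|\le4^{1-2/p}\beta_j^{2/p}$. Consequently,
$$\sum_j\pi_j\max_{\mathcal D}|\Phi_j|^p\le4^pC_1.\tag{12}$$

***Extrapolation.*** Consider the Hilbert space of square integrable analytic functions on the interior of $\mathcal D$. Point evaluations are continuous on this space. Those at points of $[1/2,1]$ span a dense subspace of its dual, because an analytic function that vanishes on an interval is zero. For any $\epsilon'>0$, there are thus finitely many $t_l\in[1/2,1]$ and coefficients $c_l$ such that
$$\Big|\sum_lc_l\varphi(t_l)-\varphi(T)\Big|\le\epsilon'\max_{\mathcal D}|\varphi|\tag{13}$$
for every $\varphi$ analytic near $\mathcal D$.

Since $\mathcal D$ is symmetric about the real axis, the conjugate coefficients also satisfy (13). Averaging the two sets makes the $c_l$ real. Taking $\varphi=1$ shows that changing one coefficient by at most $\epsilon'$ makes their sum one. By Cauchy's estimate, rounding each $t_l$ to $\lceil nt_l\rceil/n$ changes the left side of (13) by at most $Cn^{-1}\sum_l|c_l|\max_{\mathcal D}|\varphi|$. After these changes, (13) holds with $3\epsilon'$ in place of $\epsilon'$ for all large $n$.

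Take $h(z)=\sum_lc_lz^{\lceil nt_l\rceil}$, so that
$$(I-\mathbf 1\pi')H\psi=\sum_lc_l\,\Phi(\lceil nt_l\rceil/n).$$
Applying (13) to each $\Phi_j$ and using (12) bounds the norm of this vector by $\epsilon/2+12\epsilon'C_1^{1/p}$. This is at most $\epsilon$ for small $\epsilon'$. ∎

**Proof of Theorem 4.** Fix $p$ and $\epsilon\in(0,1)$, and use $2p+1$ folds of equal size $n$. Then $n\to\infty$ and $\tau J/n$ is bounded. Take $h$ from Lemma A.3 with exponent $\max\{p,2\}$. Construct independent copies $\hat\psi^{(1)},\dots,\hat\psi^{(p)}$ from the first $2p$ folds. Below, $O(\cdot)$ constants may depend on $(p,\epsilon,c_0)$.

***Moments.*** Divide the last fold into groups of $p+1$ workers. Let $i_0,\dots,i_p$ be the first period employers in a group. Let $W$ be either one or the first period wage of the group's first worker. Average over groups the statistic
$$W\prod_{l=1}^p\big(\hat\psi^{(l)}_{i_0}-\hat\psi^{(l)}_{i_l}\big).$$
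By Lemma 1 and independence of the copies, its second moment is $O(1)$. The average is therefore within $O(n^{-1/2})$, in root mean square, of its conditional mean
$$\Gamma=\sum_j\pi_jf_j\prod_{l=1}^pu_j^{(l)},\qquad u^{(l)}=(I-\mathbf 1\pi')\hat\psi^{(l)},$$
where $f_j=\mathbb E[W\mid i_0=j]\in[-2,2]$.

Let $\bar u$ and $\Sigma$ be the mean and covariance matrix of $u^{(l)}$. Their entries are $O(1)$ by Lemma 1. The second bound in (6), which holds for any $h$, gives
$$\sum_{j,j'}\pi_j\pi_{j'}\Sigma_{jj'}^2=\|A^{1/2}\mathbb V[r]A^{1/2}\|_F^2=O(J/m^2)=O(1/J).$$
By the Cauchy–Schwarz inequality,
$$\mathbb V[\Gamma]=\sum_{j,j'}\pi_j\pi_{j'}f_jf_{j'}\big\{(\bar u_j\bar u_{j'}+\Sigma_{jj'})^p-(\bar u_j\bar u_{j'})^p\big\}=O(J^{-1/2}).$$

Finally, $\mathbb E[\Gamma]=\sum_j\pi_jf_j\bar u_j^p$, and Lemma A.3 gives $\|\bar u-(\psi-\bar\psi\mathbf 1)\|_{p,\pi}\le\epsilon$. By Hölder's inequality, $\mathbb E[\Gamma]$ is within $2p\,3^{p-1}\epsilon$ of $\sum_j\pi_jf_j(\psi_j-\bar\psi)^p$.

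Write $\tilde\psi=\psi_{j_1}-\bar\psi$. Letting $\epsilon\to0$ slowly with $J$ gives estimators of $\mathbb E[\tilde\psi^p]$ and $\mathbb E[y_1\tilde\psi^p]$ that are uniformly consistent in mean square. Truncate them, and the sample mean of $y_1$, to their known ranges. The first claim then follows from
$$\operatorname{Cov}(\alpha,\tilde\psi^p)=\mathbb E[y_1\tilde\psi^p]-\mathbb E[y_1]\,\mathbb E[\tilde\psi^p]-\mathbb E[\tilde\psi^{p+1}].$$

***Distribution.*** Probability measures on $[-2,2]$ form a compact space under $W_1$ and are determined by their moments. For each $\epsilon>0$, there are therefore $p$ and $\epsilon'>0$ such that two measures whose first $p$ moments agree to within $\epsilon'$ are within $\epsilon$ in $W_1$.

Let $\hat F_\psi$ be a measure on $[-2,2]$ that minimizes the largest discrepancy from the first $p$ estimated moments. By the first claim, the limit superior of its worst case risk is at most $\epsilon$. Letting $p$ grow slowly with $J$ proves the second claim. ∎
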